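\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\unif}{\textsf{Unif}}

\title{Mean--median and Markov inequalities for sums of independent random variables with restricted densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Let $S$ be a sum of independent integrable random variables, and let $\mu = \mean[S]$. Suppose that each summand is an increasing convex function of a symmetric unimodal variable, which is the case for any decreasing density, and that the partial sums are unimodal. Then $\prob(S > \mu) \leq 1/2$. As a consequence, $\prob(S \geq a) \leq \mu/(2a)$ for all $a > \mu$ when the summands have decreasing log-concave densities on $[0,\infty)$. Both conclusions also hold for every self-decomposable law on $[0,\infty)$ with finite mean.

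Two further bounds need no assumption on the partial sums. If the summands have decreasing densities over $\{0,1,2,\ldots\}$, then for every integer $a \geq 3\mu/2 + 1$,
\[
\prob(S \geq a) \leq \frac{\mu}{2a-1}.
\]
If the summands are nonnegative and have unimodal distribution functions on the real line, then for every $a > \mu$,
\[
\prob(S \geq a) \leq \max\left\{\frac{\mu}{2a},\ \frac{2\mu}{a} - 1\right\}.
\]
These two bounds are tight for any number of summands.

\section{Introduction}

Markov's inequality gives away a factor of about two on a random variable with a decreasing density (Huber 2019, 2021). In the analysis of an algorithm, however, the quantity of interest is usually a sum of independent costs, and what is known is the shape of the individual costs. Neither monotonicity nor unimodality passes to a sum. A sum of just two independent unimodal variables can have infinitely many modes (Sato 1993). This paper shows that the factor of two can survive addition even when the shape does not.

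Throughout, $X_1,\ldots,X_n$ are independent and integrable, $S = X_1 + \cdots + X_n$, and $\mu = \mean[S]$. Increasing and decreasing are meant in the weak sense. A variable is \emph{unimodal} with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. An atom at $m$ is allowed. A nonnegative variable with mode $0$ has a \emph{decreasing density on $[0,\infty)$}. A variable over $\{0,1,2,\ldots\}$ has a decreasing density if $\prob(X = k)$ is decreasing in $k$.

\subsection{A typical problem}

\begin{quote}
Each of two independent jobs is free with probability $1/2$, and otherwise has a cost that is uniform over $\{0,1,\ldots,10\}$. How likely is a total cost of at least $9$?
\end{quote}

Here $\mu = 5$ and $\prob(S \geq 9) = 30/121 = 0.2479\ldots$, while Markov's inequality gives $5/9$. The best bound that uses only independence and the individual means was conjectured by Samuels (1966) and proved by Ling (2026); see also (Han and Nie 2026). It gives $155/324 = 0.4783\ldots$. That bound is never below $1 - e^{-\mu/a}$, so it gains almost nothing over Markov's inequality for large $a$.

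For a single variable, shape helps more. The following is from (Huber 2019, 2021).

\begin{lemma}\label{huber}
If $X$ has a decreasing density on $[0,\infty)$, then $\prob(X \geq a) \leq \mean[X]/(2a)$ for $a > 0$. If $X$ has a decreasing density over $\{0,1,\ldots\}$, then $\prob(X \geq a) \leq \mean[X]/(2a-1)$ for integers $a \geq 1$.
\end{lemma}

The tight bound for an unknown mode is in Theorem 2 of (Blier-Wong and Wang 2024).

\begin{lemma}\label{bww}
If $X$ is nonnegative and unimodal, then $\prob(X \geq a) \leq \max\{\mean[X]/(2a),\ 2\mean[X]/a - 1\}$ for $a>0$.
\end{lemma}

Neither lemma applies to the two jobs. Each cost has a decreasing density, but $\prob(S = 0) = 144/484$ and $\prob(S = k) = (k+23)/484$ for $1 \leq k \leq 10$, so the total has two modes.

At $a = \mean[X]$, the first part of Lemma \ref{huber} says that a median of $X$ is at most its mean. Conditions for this \emph{mean--median inequality} are classical for one variable (van Zwet 1979). Kwapie\'n (1994) proved it for convex functions of a Gaussian vector. His result covers sums of gamma or lognormal variables, but no nonconstant bounded variable. So there are two things to ask.

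\begin{enumerate}
\item When does a sum of variables that are skewed to the right satisfy the mean--median inequality?
\item Do the tail bounds above hold for sums that are not themselves unimodal?
\end{enumerate}

Skewness is measured here by the convex ordering of van Zwet (1964). Call $X$ \emph{right-skewed} if it has the law of $\varphi(Y)$, where $Y$ is integrable, unimodal and symmetric about $0$, and $\varphi$ is increasing and convex on an interval that contains $Y$. A variable with a decreasing density on $[0,\infty)$ is right-skewed, because its quantile function is convex.

\begin{thm}\label{median}
Let $X_1,\ldots,X_n$ be right-skewed, and suppose that $X_1 + \cdots + X_k$ is unimodal for $1 \leq k < n$. Then
\begin{equation}\label{mm}
\prob(S > \mu) \leq \frac12.
\end{equation}
If in addition $S$ is nonnegative and unimodal, then
\begin{equation}\label{half}
\prob(S \geq a) \leq \frac{\mu}{2a} \quad \text{for all } a > \mu.
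\end{equation}
\end{thm}

For several large classes, the condition on the partial sums can be arranged. Recall that a law on $[0,\infty)$ is \emph{self-decomposable} if its Laplace transform has the form
\begin{equation}\label{sd}
\exp\left(-\gamma\theta - \int_0^\infty (1 - e^{-\theta y})\frac{k(y)}{y}\,dy\right)
\end{equation}
with $\gamma \geq 0$ and $k$ nonnegative and decreasing.

\begin{cor}\label{classes}
\leavevmode
\begin{enumerate}
\item[(a)] If the $X_i$ have decreasing densities on $[0,\infty)$, and all but at most one of them are log-concave, then \eqref{mm} and \eqref{half} hold.
\item[(b)] Every self-decomposable $S$ on $[0,\infty)$ with finite mean $\mu$ satisfies \eqref{mm} and \eqref{half}.
\item[(c)] If the $X_i$ have decreasing densities on $[0,\infty)$, and with at most one exception each is either log-concave or log-convex on $(0,\infty)$ with no atom, then \eqref{mm} holds.
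\end{enumerate}
\end{cor}

The next two theorems address the second question. In both, the sum may have any number of modes.

\begin{thm}\label{lattice}
Let $X_1,\ldots,X_n$ have decreasing densities over $\{0,1,2,\ldots\}$. Then for every integer $a \geq 3\mu/2 + 1$,
\[
\prob(S \geq a) \leq \frac{\mu}{2a-1}.
\]
Equality is attained for every $n$ and all such $a$ and $\mu$.
\end{thm}

\begin{thm}\label{unimodal}
Let $X_1,\ldots,X_n$ be nonnegative and unimodal, with arbitrary modes. Then for every $a > \mu$,
\[
\prob(S \geq a) \leq \max\left\{\frac{\mu}{2a},\ \frac{2\mu}{a} - 1\right\}.
\]
Equality is attained for every $n$ and all such $a$ and $\mu$.
\end{thm}

Thus, at every threshold above the mean, the worst sum of independent nonnegative unimodal variables is no worse than a single one with the same mean. In that class the halved bound is valid precisely for $a \geq 3\mu/2$. Theorem \ref{median} uses skewness to reach the remaining thresholds above the mean. Whether \eqref{mm} and \eqref{half} hold for arbitrary decreasing densities, with no condition on the partial sums, is not settled here.

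The proofs use two standard facts, both of which can be found in (Dharmadhikari and Joag-Dev 1988). From now on $U \sim \unif([0,1])$ and $V \sim \unif([-1,1])$, with or without subscripts, are independent of everything else.

\begin{itemize}
\item \emph{Khinchine's theorem.} A variable is unimodal with mode $m$ if and only if it has the law of $m + U(Z - m)$ for some $Z$. In particular, a symmetric unimodal law is a mixture of uniform laws, possibly degenerate, with the same center.
\item \emph{Ibragimov's theorem.} The sum of a unimodal variable and an independent log-concave variable is unimodal.
\end{itemize}

\section{Proof of Theorem 1}

The summands are exchanged one at a time for uniforms with the same means. The width of each uniform is chosen according to the mode of the rest of the sum. The sign counting goes back to Karlin and Novikoff (1963). A skewed increment added to a unimodal variable is also studied by Fokkink, Papavassiliou, and Pelekis (2020), who compare tails at integer means.

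\begin{lemma}\label{swap}
Let $X$ be right-skewed with mean $\nu$. Let $W$ be independent of $X$, with a continuously differentiable unimodal density. For every $t$ there is $b \geq 0$ such that
\[
\prob(W + X > t) \leq \prob(W + \nu + bV > t).
\]
\end{lemma}

\begin{proof}
If $X$ is constant, take $b = 0$. Otherwise write $X = \varphi(Y)$. For $r \geq 0$, set $L_r(y) = \nu + ry$ and
\[
D_r(x) = \mean[(\varphi(Y) - x)_+] - \mean[(L_r(Y) - x)_+].
\]
The two variables have equal means, so $D_r$ tends to $0$ at $\pm\infty$. Its right derivative is
\[
D_r'(x) = \prob(L_r(Y) > x) - \prob(\varphi(Y) > x).
\]

Suppose that $D_r'$ has the strict signs $+,-,+$ at $x_1 < x_2 < x_3$. Then there are $y_1,y_2,y_3$ with
\[
\varphi(y_1) \leq x_1 < L_r(y_1), \qquad L_r(y_2) \leq x_2 < \varphi(y_2), \qquad \varphi(y_3) \leq x_3 < L_r(y_3).
\]
Since $\varphi(y_1) < \varphi(y_2)$ and $L_r(y_2) < L_r(y_3)$, it follows that $y_1 < y_2 < y_3$. The convex function $\varphi - L_r$ then has signs $-,+,-$ at these points, which is impossible. Consequently there are no $x < x'$ with $D_r(x) > 0 > D_r(x')$.

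Let $G(x) = \prob(W + x > t)$. By unimodality, there is $c$ such that $G'' \geq 0$ to the left of $c$ and $G'' \leq 0$ to the right. Define
\[
I_1 = \{r \geq 0 : D_r \geq 0 \text{ on } [c,\infty)\}, \qquad I_2 = \{r \geq 0 : D_r \leq 0 \text{ on } (-\infty,c]\}.
\]
These sets are closed, and by the last paragraph they cover $[0,\infty)$. Jensen's inequality gives $0 \in I_1$. For large $r$, $D_r(c) < 0$, so $r \in I_2$. Since $[0,\infty)$ is connected, some $r$ lies in both sets. For this $r$, the formula $G(z) = \int G''(x)(z-x)_+\,dx$ gives
\[
\mean[G(X)] - \mean[G(\nu + rY)] = \int G''(x) D_r(x)\,dx \leq 0.
\]
Finally, the law of $rY$ is a mixture of laws of the form $bV$, so $\mean[G(\nu + rY)] \leq \mean[G(\nu + bV)]$ for some $b$.
\end{proof}

The next lemma turns the mean--median inequality into a tail bound.

\begin{lemma}\label{totail}
If $S$ is nonnegative and unimodal with mean $\mu$, then \eqref{mm} implies \eqref{half}.
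\end{lemma}

\begin{proof}
Assume $\mu > 0$. Let $F$ be the distribution function and $m$ a mode. By taking limits from the left, it is enough to show $1 - F(a) \leq \mu/(2a)$ for $a > \mu$ with $a \neq m$. When $a > m$, let $\ell$ be a line with $\ell(a) = F(a)$ and $\ell \geq F$ on $[m,\infty)$.

Suppose that $a > m$ and $\ell(0) \geq 0$. Convexity gives $F \leq \ell$ on $[0,m)$ as well. Therefore
\[
\mu \geq \int_0^{2a} (1 - \ell(x))\,dx = 2a(1 - F(a)).
\]

In the remaining cases, $F(x) \leq xF(a)/a$ on $[0,a]$. For $a < m$ this is convexity. For $a > m$ and $\ell(0) < 0$, it holds on $[m,a]$ because $\ell(x) \leq xF(a)/a$ there, and it extends to $[0,m)$ by convexity. Taking $x = \mu$ and using $F(\mu) \geq 1/2$,
\[
1 - F(a) \leq 1 - \frac{a}{2\mu} \leq \frac{\mu}{2a}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{median}]
Let $N$ be an independent standard normal, and let $\epsilon > 0$. In $S + \epsilon N$, replace $X_n, X_{n-1}, \ldots, X_1$ in that order, using Lemma \ref{swap} with $t = \mu$. When $X_k$ is replaced, the rest of the sum is
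\[
X_1 + \cdots + X_{k-1} + \sum_{i > k} (\mean[X_i] + b_iV_i) + \epsilon N.
\]
Its density is smooth, and is unimodal by Ibragimov's theorem, so the lemma applies. The result is
\[
\prob(S + \epsilon N > \mu) \leq \prob\Big(\sum_i b_iV_i + \epsilon N > 0\Big) = \frac12.
\]
Letting $\epsilon \to 0$ gives \eqref{mm}, and Lemma \ref{totail} gives \eqref{half}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classes}]
(a) Put the exceptional variable first. By Ibragimov's theorem, all of the partial sums, including $S$, are unimodal.

(b) Every law of the form \eqref{sd} is unimodal (Yamazato 1978), and $0$ is a mode when $\gamma = 0$ and $k \leq 1$ (Sato and Yamazato 1978). If $k \leq n$, then $S - \gamma$ is a sum of $n$ independent variables, each of the form \eqref{sd} with no drift and with $k/n$ in place of $k$. These have decreasing densities, and their partial sums are self-decomposable. So Theorem \ref{median} gives \eqref{mm}. For general $k$, use $\min(k,n)$ and let $n \to \infty$. The laws and the means converge, which preserves \eqref{mm}. Lemma \ref{totail} then gives \eqref{half}.

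(c) A log-convex density on $(0,\infty)$ has a log-convex survival function, so it belongs to an increasing convex function of an exponential variable. An exponential variable is the convex function $-\log(1 - \Phi(N))$ of a standard normal. Hence the sum $H$ of the log-convex summands has the law of a convex function of a Gaussian vector.

As in (Kwapie\'n 1994), the inequality of Ehrhard (1983) shows that $t \mapsto \Phi^{-1}(\prob(H \leq t))$ is concave. So $H$ has the law of an increasing convex function of $N$, and is right-skewed. Apply Theorem \ref{median} with the exceptional variable first, the log-concave variables next, and $H$ last.
\end{proof}

\section{Proof of Theorem 2}

For $a = 1$ the theorem is Markov's inequality, so fix an integer $a \geq 2$. Set
\[
A = a - \frac12, \qquad \alpha = \frac{a-1}{3A} = \frac13 - \frac{1}{6A}, \qquad \psi(p) = A \min\left\{2p,\ p + \alpha,\ \frac23 + \alpha\right\}.
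\]
The function $\psi$ is increasing and concave, with corners at $\psi(\alpha) = 2(a-1)/3$ and $\psi(2/3) = a - 2/3$. Write $P = \prob(S \geq a)$. It will be shown, with no restriction on $\mu$, that
\begin{equation}\label{goal}
\mu \geq \psi(P).
\end{equation}
If $\mu \leq 2(a-1)/3$, then \eqref{goal} forces $P \leq \alpha$ and so $\mu \geq (2a-1)P$, as required.

As in (Huber 2021), each summand is written as a mixture of discrete uniforms and an extremal mixture is examined. There are four steps.

\begin{enumerate}
\item[1)] The distribution function of $S$ is log-concave, which settles the case $P \geq 2/3$.
\item[2)] If \eqref{goal} fails, there is a worst counterexample with $P = \alpha$. It has a Lagrange multiplier $\kappa$ between $1/(2A)$ and $1/A$.
\item[3)] In that counterexample, the density from $a-1$ onward is less than $\kappa$.
\item[4)] This forces $\mu \geq \psi(\alpha)$, a contradiction.
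\end{enumerate}

For the first step, let $h_T(k) = \prob(T = k)/\prob(T \leq k)$ for $k \geq 0$. The following is a discrete relative of a closure theorem of Barlow, Marshall, and Proschan (1963).

\begin{lemma}\label{hazard}
Let $T$ be a sum of independent variables with decreasing densities over $\{0,1,\ldots\}$, and let $X$ be one more such variable. Then $h_T$ is decreasing and $h_T \leq h_{T+X}$.
\end{lemma}

\begin{proof}
For $T = 0$, $h_T$ is decreasing. Proceed by induction, and suppose that $h_T$ is decreasing. Let $F$ be the distribution function of $T$, and let $p$ be the density of $X$. Then $h_{T+X}(k)$ is the average of $h_T(j)$ over $0 \leq j \leq k$, with weights proportional to $p(k-j)F(j)$. In particular, $h_{T+X}(k) \geq h_T(k)$.

Fix $m$. For $k \geq m$, the unnormalized weights of $\{j \leq m\}$ and $\{j > m\}$ are
\[
\sum_{j=0}^m p(k-j)F(j) \qquad \text{and} \qquad \sum_{x=0}^{k-m-1} p(x)F(k-x).
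\]
The first decreases with $k$ and the second increases. So the normalized weights are stochastically increasing in $k$, and $h_{T+X}$ is decreasing.\end{proof}

\begin{lemma}\label{large}
If $P \geq 2/3$, then $\mu \geq a - 2/3$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $S$, and let $\theta = F(a-1)/F(a)$. By Lemma \ref{hazard}, $F(k-1)/F(k)$ increases with $k$. So $F(k) \leq \theta^{a-1-k}/3$ for all $k \geq 0$, and $\theta < 1$. Choose an integer $j \geq 1$ with $(j-1)/j \leq \theta \leq j/(j+1)$. On this interval $\theta^{j-1}(1-\theta)$ is decreasing. Using $(1+1/j)^j \leq 3 - 1/j$,
\[
\theta^{j-1}(1-\theta) \geq \frac{1}{j(1+1/j)^j} \geq \frac{1}{3j-1}.
\]
Therefore
\[
\mu \geq \sum_{k=0}^{a+j-2} (1 - F(k)) \geq a + j - 1 - \frac{1}{3\theta^{j-1}(1-\theta)} \geq a - \frac23. \qedhere
\]
\end{proof}

Now write $X_i$ as a mixture of the laws $\unif(\{0,\ldots,d\})$ with weights
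\[
\pi_i(d) = (d+1)[\prob(X_i = d) - \prob(X_i = d+1)].
\]
If the weight beyond $M$ is moved to $M$, then the new $\mu$ and $P$ converge to the old ones as $M \to \infty$. So it is enough to prove \eqref{goal} for probability vectors $\pi_1,\ldots,\pi_n$ on $\{0,\ldots,M\}$, where $M \geq 2a$. On this compact set, $\Delta = \mu - \psi(P)$ attains its minimum. \emph{Assume from here on that the minimum is negative.}

\begin{lemma}
Some minimizer of $\Delta$ has $P = \alpha$.
\end{lemma}

\begin{proof}
By Lemma \ref{large}, every minimizer has $0 < P < 2/3$. Take one with the fewest positive weights, and suppose that $P \neq \alpha$.

If some $\pi_i$ has two positive weights, transfer weight between them. Both $\mu$ and $P$ are affine in the amount transferred. Until $P$ reaches a corner of $\psi$, the function $\Delta$ is affine with an interior minimum, and so is constant. No weight can vanish before then, by the choice of minimizer, and $P$ cannot reach $2/3$. So a minimizer with $P = \alpha$ is reached.

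Otherwise every $X_i$ is a discrete uniform. Then $S$ has a symmetric log-concave density over $\{0,\ldots,m\}$, where $m = 2\mu$. If $m < a$, then $P = 0$. If $m \geq 2a-1$, then $\mu \geq A > \psi(P)$. In the remaining range $a$ lies beyond the center, and
\[
P \leq \frac{m-a+1}{m+1} \leq \frac{m}{2(2a-1)} = \frac{\mu}{2A}.
\]
The second inequality is equivalent to $(m-2a+1)(m-2a+2) \geq 0$. In all three cases $\Delta \geq 0$, contrary to assumption.
\end{proof}

Fix a minimizer with $P = \alpha$. It satisfies
\begin{equation}\label{small}
\mu < 2A\alpha = \tfrac23(a-1).
\end{equation}
Let $\mu_i = \mean[X_i]$ and $T_i = S - X_i$. For integers $u$, let $R_i(u) = \prob(T_i + u \geq a)$. Call $d$ \emph{active} for $i$ if $\pi_i(d) > 0$.

\begin{lemma}\label{kkt}
There is $\kappa \in [1/(2A), 1/A]$ such that the functions
\[
\ell_i(u) = \alpha + \kappa(u - \mu_i), \qquad e_i(u) = \ell_i(u) - R_i(u)
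\]
satisfy, for every $i$ and every $d$ active for $i$,
\[
e_i(0) \geq 0, \qquad \sum_{u=0}^d e_i(u) = 0, \qquad e_i(d) \leq 0 \leq e_i(d+1).
\]
\end{lemma}

\begin{proof}
Near the minimizer, $\Delta$ is the larger of $\mu - 2AP$ and $\mu - A(P+\alpha)$, and these agree at the minimizer. Move linearly toward any other choice of $(\pi_1,\ldots,\pi_n)$, and denote the initial derivatives by $\dot\mu$ and $\dot P$. The pairs $(\dot\mu - 2A\dot P,\ \dot\mu - A\dot P)$ form a convex set that contains the origin and misses the open negative quadrant. Separating the two sets gives $\kappa \in [1/(2A),1/A]$ with $\kappa\dot\mu \geq \dot P$ in every direction.

Moving only $\pi_i$, toward the point mass at $d$, gives
\[
\frac{1}{d+1}\sum_{u=0}^d e_i(u) \geq 0 \qquad (0 \leq d \leq M).
\]
The average of the left side under $\pi_i$ is $\mean[e_i(X_i)] = 0$, so equality holds for active $d$. It follows that $e_i(0) \geq 0$, and that $e_i(d) \leq 0$ for active $d$. Then $\ell_i(0) \geq 0$ and $\ell_i(d) \leq 1$, so $d \leq 1/\kappa < M$. The inequality for $d+1$ is therefore available, and it gives $e_i(d+1) \geq 0$.
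\end{proof}

The third step combines these conditions with log-concavity.

\begin{lemma}\label{right}
For $k \geq a-1$, $\prob(S = k) < \kappa$. For every $i$, $R_i(0) = \ell_i(0)$, $R_i(u) \geq \ell_i(u)$ for $u < 0$, and $1$ is not active.
\end{lemma}

\begin{proof}
Note that $\prob(T_i = a-1-u) = R_i(u+1) - R_i(u)$. For active $d$, summation by parts and Lemma \ref{kkt} give
\[
\sum_{u=0}^d u[R_i(u+1) - R_i(u)] = \kappa\frac{d(d+1)}{2} - d\,e_i(d+1) - e_i(0) \leq \kappa\frac{d(d+1)}{2}.
\]
Thus $\mean[X_i\ind(S = a-1)] \leq \kappa\mu_i$. Adding over $i$ gives $(a-1)\prob(S = a-1) \leq \kappa\mu$. By \eqref{small},
\begin{equation}\label{dens}
\prob(S = a-1) < \tfrac23\kappa.
\end{equation}
Since $\prob(S \leq a-1) = 1 - \alpha > 2/3$, it follows that $h_S(a-1) < \kappa$. By Lemma \ref{hazard}, both $\prob(S = k)$ and $\prob(T_i = k)$ are less than $\kappa$ for $k \geq a-1$. The second statement says that
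\begin{equation}\label{mono}
e_i(u) < e_i(u+1) \qquad (u \leq 0).
\end{equation}
In particular $e_i(1) > 0$, so $1$ is not active.

For active $d$, $R_i(d+1) - R_i(0) \geq \ell_i(d) - \ell_i(0) = \kappa d$. If $0$ were not active for $i$, then every active $d$ would be at least $2$, and
\[
\prob(S = a-1) = \sum_d \pi_i(d)\frac{R_i(d+1) - R_i(0)}{d+1} \geq \frac23\kappa.
\]
This contradicts \eqref{dens}. So $0$ is active and $e_i(0) = 0$. Now \eqref{mono} gives $e_i(u) < 0$ for $u < 0$.
\end{proof}

The last step treats long and short uniforms separately.

\begin{lemma}\label{long}
If some $d \geq a-1$ is active for some $i$, then $\mu \geq 2A\alpha$.
\end{lemma}

\begin{proof}
Let $L = 1/\kappa$ and $Z = \mu_i + L(U - \alpha)$. Then $\prob(Z \leq u)$ is $\ell_i(u)$ truncated to $[0,1]$. For $u < 0$, Lemma \ref{right} gives $R_i(u) \geq \prob(Z \leq u)$. For $u > d$, $R_i(u) = 1$. Over $\{0,\ldots,d\}$, $\ell_i$ lies in $[0,1]$ and has the same sum as $R_i$. Hence
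\[
\sum_{u \in \mathbb{Z}} [R_i(u) - \prob(Z \leq u)] \geq 0.
\]
Since $R_i$ is the distribution function of $a - T_i$, this says that $a - \mean[T_i] \leq \mean[\lceil Z\rceil]$.

Put $\delta = 2A - L \in [0,A]$. The function $\lceil x\rceil - x - 1/2$ has period $1$, mean zero, and absolute value at most $1/2$. As $2A$ is an integer, its integral over an interval of length $L$ is at most $\min(\delta,1)/2$. So
\[
\mean[\lceil Z\rceil] \leq \mu_i + L\left(\frac12 - \alpha\right) + \frac12 + \frac{\min(\delta,1)}{2L},
\]
and therefore
\[
\mu = \mu_i + \mean[T_i] \geq 2A\alpha + \frac{\delta L(1-2\alpha) - \min(\delta,1)}{2L}.
\]
On $[0,A]$, $\delta L = \delta(2A-\delta) \geq (2A-1)\min(\delta,1)$. Also $(2A-1)(1-2\alpha) = (2A-1)(A+1)/(3A) \geq 1$, because $A \geq 3/2$. So the fraction is nonnegative.
\end{proof}

\begin{lemma}\label{short}
If every active $d$ is at most $a-2$, then $\mu \geq 2A\alpha$.
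\end{lemma}

\begin{proof}
By Lemma \ref{right}, $\prob(S \geq a+j) \geq (\alpha - j\kappa)_+$ for $j \geq 1$. The trapezoid rule overestimates the integral of a convex function, so $\sum_{j \geq 1}(\alpha - j\kappa)_+ \geq \alpha^2/(2\kappa) - \alpha/2$. Using $\kappa \leq 1/A$ and \eqref{small},
\[
\mean[S\,\ind(S \geq a)] \geq A\alpha + \frac{\alpha^2}{2\kappa} > \left(\frac12 + \frac\alpha4\right)\mu.
\]
The left side is $\sum_i \mean[X_iR_i(X_i)]$. So for some $i$ and some active $d > 0$,
\[
\frac12 + \frac\alpha4 < \frac{2}{d(d+1)}\sum_{u=0}^d uR_i(u).
\]
Since $1$ is not active, $2 \leq d \leq a-2$. In particular $A > 2$.

Let $w = R_i(d) - R_i(0)$, so that $w \geq \kappa d$. Write $u = d/2 + (u - d/2)$. The numbers $u - d/2$ add to zero, and the positive ones add to at most $(d+1)^2/8$. As $R_i$ is increasing and has average $\ell_i(d/2)$ over $\{0,\ldots,d\}$, the right side above is at most
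\[
R_i(0) + \frac{\kappa d}{2} + \frac{w(d+1)}{4d} \leq R_i(0) + \frac{3w}{4} + \frac\kappa4 \leq \frac\alpha4 + \frac34R_i(d) + \frac{1}{4A}.
\]
Therefore $3R_i(d) > 2 - 1/A = 6\alpha$, that is, $R_i(d) > 2\alpha$.

Let $g(x)$ be $\alpha + \kappa x$ truncated to $[0,2\alpha]$. Then $R_i(u) \geq g(u - \mu_i)$ for $u < 0$ and for $u > d$. Over $\{0,\ldots,d\}$, $R_i$ has the same sum as $\ell_i$, and $\ell_i(u) \geq g(u - \mu_i)$. Hence
\[
\mean[T_i] = \sum_{u \leq a-1} R_i(u) \geq \Gamma(\mu_i), \qquad \text{where } \Gamma(s) = \sum_{|u| \leq a-1} g(u-s).
\]
Because $g(x) + g(-x) = 2\alpha$, $\Gamma(0) = 2A\alpha$. At any $s$, at most $2\alpha/\kappa + 1$ terms of $\Gamma$ have nonzero slope. So almost everywhere,
\[
-\Gamma'(s) \leq 2\alpha + \kappa \leq \frac23 + \frac{2}{3A} \leq 1.
\]
Thus $\mu = \mu_i + \mean[T_i] \geq \mu_i + \Gamma(\mu_i) \geq 2A\alpha$.
\end{proof}

Lemmas \ref{long} and \ref{short} contradict \eqref{small}, so \eqref{goal} holds. For equality in Theorem \ref{lattice}, let $X_1$ be uniform over $\{0,\ldots,2a-1\}$ with probability $\mu/A$ and zero otherwise, and let the other summands be zero. The proof is complete.

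For the two jobs of the introduction, $9 \geq (3/2)(5) + 1$. So $\prob(S \geq 9) \leq 5/17 = 0.2941\ldots$, against the exact value $0.2479\ldots$.

\section{Proof of Theorem 3}

First, \eqref{goal} is carried over to the real line.

\begin{lemma}\label{cont}
Let $T$ be a sum of $n$ independent variables with decreasing densities on $[0,\infty)$, and let $Q(x) = \prob(T \geq x)$. Then for $x > 0$,
\[
\mean[T] \geq x\min\{2Q(x),\ Q(x) + 1/3,\ 1\}.
\]
\end{lemma}

\begin{proof}
Multiply each summand by $m$ and round down. This gives variables with decreasing densities over $\{0,1,\ldots\}$, whose sum lies between $mT - n$ and $mT$. With $a = \lfloor mx\rfloor - n$ and $m$ large, \eqref{goal} gives $m\mean[T] \geq \psi(Q(x))$. Divide by $m$ and let $m \to \infty$.
\end{proof}

Summands with increasing densities will be dominated by uniforms with larger means. The next lemma makes room for this, by charging a uniform only $8/9$ of its mean.

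\begin{lemma}\label{discount}
If $T$ is as in Lemma \ref{cont}, $b \geq 0$, and $\mean[T] + 4b/9 \leq 2/3$, then $\prob(T + bU \geq 1) \leq 1/3$.
\end{lemma}

\begin{proof}
The case $b = 0$ follows from Lemma \ref{cont}. For $1 \leq b \leq 3/2$,
\[
\prob(T + bU \geq 1) = 1 - \frac{\mean[(1-T)_+]}{b} \leq 1 - \frac{1/3 + 4b/9}{b} \leq \frac13.
\]

Now let $0 < b < 1$, and suppose for a contradiction that $\int_{1-b}^1 (Q(x) - 1/3)\,dx > 0$. Then $\mean[T] \geq (1-b)Q(1-b) + b/3$. Hence for $x \geq 1-b$,
\begin{equation}\label{flat}
Q(x) - \frac13 \leq \frac{3-4b}{9(1-b)} < \frac13.
\end{equation}
Set $x_0 = 1 - 2b/3$, so that $\mean[T] \leq 2x_0/3$. On $[x_0,1]$, Lemma \ref{cont} gives $Q(x) \leq x_0/(3x)$. Using $1/x \geq 2 - x$,
\begin{equation}\label{deficit}
\int_{x_0}^1 \left(\frac13 - Q(x)\right)dx \geq \frac13\int_{x_0}^1 (x-x_0)(2-x)\,dx = \frac{2b^2}{27}\left(1 + \frac{2b}{9}\right).
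\end{equation}
On $[1-b,x_0]$, which has length $b/3$, Lemma \ref{cont} and $Q(x) < 2/3$ give
\begin{equation}\label{slope}
Q(x) - \frac13 \leq \frac{2(x_0 - x)}{3(1-b)}.
\end{equation}
Let $J = \int_{1-b}^{x_0}(Q(x) - 1/3)\,dx$. The contradiction follows once $J$ is shown to be at most the right side of \eqref{deficit}.

If $b \leq 11/20$, then \eqref{slope} gives $J \leq b^2/(27(1-b))$. This suffices, since $(1-b)(1+2b/9) \geq 1/2$ in this range.

If $b > 11/20$, use \eqref{flat} on the first two fifths of the interval and \eqref{slope} on the rest. Then
\[
J \leq \frac{b}{27(1-b)}\left(\frac{2(3-4b)}{5} + \frac{9b}{25}\right) \leq \frac65\cdot\frac{b}{27}.
\]
This suffices, since $2b(1+2b/9) \geq 6/5$ in this range.
\end{proof}

The two branches of the bound in Theorem \ref{unimodal} meet at probability $1/3$. That case comes next.

\begin{lemma}\label{corner}
If the $X_i$ are nonnegative and unimodal, and $\mu < 2/3$, then $\prob(S \geq 1) \leq 1/3$.
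\end{lemma}

\begin{proof}
Write $X_i = m_i + U_i(Z_i - m_i)$ with $Z_i \geq 0$. Any integrable law is a mixture of laws on at most two points that have the same mean; see, for instance, Proposition 2.3 of (Ling 2026). By conditioning, each $Z_i$ may therefore be assumed to take at most two values. Then $X_i$ is a mixture of two uniform laws, possibly degenerate, with a common endpoint. Such a variable is of one of two kinds.

In the first kind, $X_i = c_i + Y_i$, where $c_i \geq 0$ and $Y_i$ has a decreasing density on $[0,\infty)$. Here $2c_i/3 + \mean[Y_i] \leq \mean[X_i]$.

In the second kind, $X_i$ has a largest value $z > 0$, and its distribution function $F$ is convex on $(-\infty,z)$. Let $q = \inf\{x : F(x) \geq 2/3\}$. By convexity, $F(x) \leq 2x/(3q)$ on $[0,q)$, so $\mean[X_i] \geq 2q/3$. If $q = z$, set $c_i = q$ and $b_i = 0$. If $q < z$, let $(x - c_i)/b_i$ be a supporting line of $F$ at $q$. It has $b_i > 0$ and $c_i \geq 0$, because $F(0) = 0$. In both cases $X_i$ is stochastically dominated by $c_i + b_iU_i$, and $c_i + 2b_i/3 = q$. Hence $2c_i/3 + 4b_i/9 \leq \mean[X_i]$.

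Let $T$ be the sum of the $Y_i$, and let $B = \sum b_i$. The variable $\sum b_iU_i$ is symmetric and unimodal on $[0,B]$. So its law is a mixture of the laws of $(B-b)/2 + bU$ with $0 \leq b \leq B$. For each such $b$,
\[
\frac23\cdot\frac{B-b}{2} + \frac{4b}{9} \leq \frac{4B}{9}.
\]
Thus $S$ is stochastically dominated by a mixture of variables $c + T + bU$ with
\[
\frac{2c}{3} + \mean[T] + \frac{4b}{9} \leq \mu < \frac23.
\]
Here $c < 1$. Applying Lemma \ref{discount} to $T/(1-c)$ and $b/(1-c)$ gives $\prob(c + T + bU \geq 1) \leq 1/3$.
\end{proof}

It remains to slide an arbitrary counterexample to this corner.

\begin{proof}[Proof of Theorem \ref{unimodal}]
Scale so that $a = 1$, and let $P = \prob(S \geq 1)$. Suppose that the bound fails, so that $\mu < 2P$ and $\mu < (1+P)/2$. Set $\lambda = 2$ if $P \leq 1/3$, and $\lambda = 1/2$ otherwise.

Again write $X_i = m_i + U_i(Z_i - m_i)$. Both $\mu$ and $P$ are affine in the law of each $Z_i$. So there is a point $z_1 \geq 0$ such that moving the law of $Z_1$ linearly to the point mass at $z_1$ does not increase $\mu - \lambda P$. Do the same for $Z_2,\ldots,Z_n$ in turn. Along the resulting path the summands remain independent, nonnegative and unimodal, and $P$ changes continuously.

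At the end of the path, $S$ is a sum of uniforms and constants. So it is symmetric and unimodal on $[0,2\mu]$. There, either $\mu \geq 1$ and $P \geq 1/2$, or else $\mu < 1$ and $P \leq (1 - 1/(2\mu))_+ \leq \mu/2$.

If $\lambda = 2$, then for some $\epsilon > 0$, $\mu \leq 2P - \epsilon$ along the whole path. The path starts with $P \leq 1/3$ and must end with $P \geq 1/2$.

If $\lambda = 1/2$, then $\mu \leq (1+P)/2 - \epsilon$ along the whole path. The path starts with $P > 1/3$. At its end $\mu < 1$, so $2P \leq \mu < (1+P)/2$, which gives $P < 1/3$.

In either case, the path has points where $P$ exceeds $1/3$ by an arbitrarily small amount. When that amount is small enough, $\mu < 2/3$. This contradicts Lemma \ref{corner}.

For equality, take $X_2 = \cdots = X_n = 0$ and let $r = \mu/a$. If $r \leq 2/3$, let $X_1$ be uniform on $[0,2a]$ with probability $r$, and $0$ otherwise. If $2/3 < r < 1$, let $X_1$ equal $a$ with probability $2r-1$, and be uniform on $[0,a]$ otherwise.
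\end{proof}

\subsection*{References}

Barlow, R. E., A. W. Marshall, and F. Proschan. 1963. ``Properties of Probability Distributions with Monotone Hazard Rate.'' \emph{Annals of Mathematical Statistics} 34: 375--89.

Blier-Wong, C., and R. Wang. 2024. ``Improved Thresholds for E-Values.'' arXiv:2408.11307.

Dharmadhikari, S., and K. Joag-Dev. 1988. \emph{Unimodality, Convexity, and Applications}. Academic Press.

Ehrhard, A. 1983. ``Sym\'etrisation dans l'espace de Gauss.'' \emph{Mathematica Scandinavica} 53: 281--301.

Fokkink, R., S. Papavassiliou, and C. Pelekis. 2020. ``On the Monotonicity of Tail Probabilities.'' arXiv:2011.11795.

Han, Y., and Z. Nie. 2026. ``A Sharp Refinement of Samuels' Inequality via Cap Moves.'' arXiv:2608.22816.

Huber, M. 2019. ``Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing.'' \emph{American Mathematical Monthly} 126 (10): 915--27.

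Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

Karlin, S., and A. Novikoff. 1963. ``Generalized Convex Inequalities.'' \emph{Pacific Journal of Mathematics} 13: 1251--79.

Kwapie\'n, S. 1994. ``A Remark on the Median and the Expectation of Convex Functions of Gaussian Vectors.'' In \emph{Probability in Banach Spaces, 9}, 271--72. Birkh\"auser.

Ling, Z. 2026. ``On Samuels' Conjecture.'' arXiv:2608.18392.

Samuels, S. M. 1966. ``On a Chebyshev-Type Inequality for Sums of Independent Random Variables.'' \emph{Annals of Mathematical Statistics} 37: 248--59.

Sato, K. 1993. ``Convolution of Unimodal Distributions Can Produce Any Number of Modes.'' \emph{Annals of Probability} 21: 1543--49.

Sato, K., and M. Yamazato. 1978. ``On Distribution Functions of Class $L$.'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 43: 273--308.

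van Zwet, W. R. 1964. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

van Zwet, W. R. 1979. ``Mean, Median, Mode II.'' \emph{Statistica Neerlandica} 33: 1--5.

Yamazato, M. 1978. ``Unimodality of Infinitely Divisible Distribution Functions of Class $L$.'' \emph{Annals of Probability} 6: 523--31.

\end{document}
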